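# An Upper Bound for the Average Number of Pivot Steps Required after an Interior-Point-Method, Valid for Every Pivot Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior-point-method may be stopped at an $\varepsilon$-optimal point, leaving the rest to the Simplex-Method. We bound the expected length of the longest monotone path that can result. Take any $m\times n$ matrix $A$ of rank $n$, a right-hand side $b$ and an objective $A^Tc$, where the $b_i,c_i$ are independent with densities at most $\phi$. Then the bound is $(1+\phi^2\varepsilon)\exp(O(\sqrt{m\ln m}))$, with a smaller exponent for small $\varepsilon$. The order $\sqrt{m\ln m}$ is attained with polynomially bounded $\phi^2\varepsilon$. In the Rotation-Symmetry-Model, every pivot rule needs at most $\exp(O(\sqrt n\,\ln m))$ steps on the average, from any starting vertex.

## 1 Introduction

Our subject is the final stage in solving a linear programming problem

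$$\begin{array}{l}\text{maximize } v^Tx \text{ subject to } a_1^Tx\le b_1,\ldots,a_m^Tx\le b_m,\\ \text{where } v,x,a_1,\ldots,a_m\in\mathbb R^n \text{ and } m>n.\end{array}\tag{P}$$

The matrix $A$ with rows $a_i^T$ has rank $n$. A feasible $x$ is *$\varepsilon$-optimal* if an optimal point $x_{opt}$ exists and $v^Tx_{opt}-v^Tx\le\varepsilon$. A *monotone path* is a sequence of adjacent vertices along which $v^Tx$ strictly increases.

An interior-point-method (IPM) and the Simplex-Method can share the work as follows.

Phase IIa: The IPM iterates until its point is $\varepsilon$-optimal.

Phase IIb: This point is moved to a vertex which is at least as good.

Phase IIc: The Simplex-Method follows a monotone path to $x_{opt}$.

Huhn and Borgwardt [9] make Phase IIc unnecessary. They continue until $\varepsilon$ is below the *safety gap* between the two best vertices, and they estimate the distribution of that gap (for a smoothed analysis of termination see [16]). Where their hybrid algorithm falls back on the Simplex-Method, they charge it $\binom mn$ steps. This leaves open what finishing costs above the safety gap. Megiddo's crossover [14] starts from exactly optimal solutions, whereas in practice trouble arises from inexact ones [15].

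We study three quantities:

- $N(\varepsilon)$, the number of $\varepsilon$-optimal vertices;
- $S(\varepsilon)$, the largest number of steps of a monotone path starting at such a vertex (zero if there is none);
- $S$, the largest number of steps of any monotone path.

The maxima are taken *after* the data have been drawn. So bounds on $E[S(\varepsilon)]$ and $E[S]$ cover all pivot rules at once, among them Dantzig's rule, steepest edge and Bland's rule. The starting vertex may depend on the data in any way.

We use two stochastic models. In both, the data are almost surely nondegenerate.

*Perturbation Model: $A$ is arbitrary, $v=A^Tc$, and $b_1,\ldots,b_m,c_1,\ldots,c_m$ are independent with densities bounded by $\phi$.*

*Rotation-Symmetry-Model (RSM, [5]): all $b_i=1$, and $a_1,\ldots,a_m,v$ are independent with rotation-invariant laws on $\mathbb R^n\setminus\{0\}$.*

In the first model $c_i$ is the cost of the $i$-th slack variable. The distributions may be centred anywhere, and the matrix is not perturbed. Put

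$$h=\ln\binom mn,\qquad k=\Big(m^2\phi^2\varepsilon\,\ln\big(e+\tfrac{m}{\phi^2\varepsilon}\big)\Big)^{1/3}.$$

Our main results are

$$E[N(\varepsilon)]\le e^{O(k)},\qquad E[S(\varepsilon)]\le(1+\phi^2\varepsilon)\,e^{O(\sqrt{\min\{k,h\}\ln m})}\qquad\text{(Perturbation Model)},$$

$$E[S]\le e^{O(\sqrt{h\ln m})}\qquad\text{(RSM)}.$$

All implied constants are absolute. Thus, for $m$ polynomial in $n$, every pivot rule is subexponential on the average under the RSM. In the Perturbation Model we give examples attaining the exponent $k$ for $N(\varepsilon)$, and examples with polynomial $\phi^2\varepsilon$ attaining the exponent $\sqrt{h\ln m}$ for $S(\varepsilon)$.

The polynomial average and smoothed bounds of [5], [17] and [3] concern the shadow vertex rule. So do [11] and [2], which leave the matrix unperturbed. The subexponential worst-case bounds of [10] and [13] concern particular randomized rules. For all variants together there is the average-case lower bound of [6], and [7] gives smoothed lower bounds for policy iteration. We know of no earlier subexponential upper bound in either of our models for all rules, or for Dantzig's rule alone.

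Two ideas come from discrete optimization. Bounded densities are used to control gaps in [4]. A rank argument for blocks of improving steps is used for local search in [8]. Here the gain of a step is a product of two random linear forms with uncontrolled coefficients, and the rank argument is replaced by a determinant identity.

Section 2 shows that a long path with little gain contains a small, improbable configuration. Section 3 counts the nearly optimal vertices. Section 4 combines the two into the upper bounds, and Section 5 contains the examples.

## 2 A Termination Procedure with an Arbitrary Pivot Rule

A *basis* is an $n$-set $B$ of indices with $A_B$ nonsingular. It determines the point $x_B=A_B^{-1}b_B$, the slacks $s^B=b-Ax_B$, and the multipliers $y^B$, which vanish outside $B$ and satisfy $A^Ty^B=v$. The *distance* between two bases is $|B\setminus B'|$.

**Algorithm "Round-and-Pivot"**

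**Input:** An $\varepsilon$-optimal point.

**Initialization:** Move to a vertex $x_B$ without decreasing $v^Tx$, for instance by the procedure VF of [9].

**Typical step:**

1) If $y^B\ge0$, STOP with **Output** $x_B$.

2) Choose any $i\in B$ with $y_i^B<0$, release constraint $i$, and follow the edge to the next vertex. Update $B$ and go to 1).

The algorithm makes at most $S(\varepsilon)$ pivot steps.

Call an ordered pair $(B,B')$ of bases at distance 1 an *exchange*. The vector $x_{B'}-x_B$ is linear in $b$ and lies in the line $\ker A_{B\cap B'}$. So it equals $d\,(\lambda^Tb)$ with vectors $d,\lambda$ depending only on $A,B,B'$. With $\Delta=Ad$ and $v=A^Tc$ we get

$$s^B-s^{B'}=\Delta\lambda^Tb,\qquad v^T(x_{B'}-x_B)=(\Delta^Tc)(\lambda^Tb).\tag{1}$$

Fix an integer $\rho\ge24$ and put $\Lambda=m^{4\rho}$. At most $(1+n(m-n))^{2\rho}\le\Lambda$ bases lie within distance $2\rho$ of a given one. A *witness* consists of

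- a first basis $B$ and a last basis $B'$ at distance $2\rho$,
- a set $I\subset B\setminus B'$ of size $\rho$,
- $\rho$ exchanges between bases within distance $2\rho$ of $B$, whose vectors $\Delta_t,\lambda_t$ satisfy

$$\big|\det(\Delta_{t,i})_{i\in I,\,t\le\rho}\cdot\det(\lambda_{t,i})_{i\in I,\,t\le\rho}\big|\ge\Lambda^{-\rho}.\tag{2}$$

The set of witnesses depends only on $A$. A witness is *$\delta$-flat* for the data $(b,c)$ if $|(\Delta_t^Tc)(\lambda_t^Tb)|\le\delta$ for $t=1,\ldots,\rho$.

**Lemma 1:**

*a) A given basis is the first basis of at most $\Lambda^{4\rho}$ witnesses, and the last basis of at most $\Lambda^{4\rho}$ witnesses.*

*b) Let $B_0,\ldots,B_\Lambda$ be distinct bases, joined consecutively by exchanges which alter the objective value by at most $\delta$ each. Then there is an $l$ with $|B_0\setminus B_l|=2\rho$ such that, for every $\rho$-set $I\subset B_0\setminus B_l$, the triple $(B_0,B_l,I)$ extends to a $\delta$-flat witness.*

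*Proof.* a) There are at most $\Lambda$ choices for the other basis, $\Lambda$ for $I$, and $\Lambda^2$ for each exchange.

b) The $\Lambda+1$ bases cannot all lie within distance $2\rho$ of $B_0$. Let $B_l$ be the first at distance $2\rho$, and let $\Pi_B$ denote the matrix of the map $b\mapsto s^B$. By (1),

$$\sum_{t=1}^l\Delta_t\lambda_t^T=\Pi_{B_0}-\Pi_{B_l}.$$

The $I\times I$ block of $\Pi_{B_0}$ is zero because $I\subset B_0$. That of $\Pi_{B_l}$ is the identity because $x_{B_l}$ does not depend on $b_I$. So the $I\times I$ block of the sum has determinant $\pm1$. The Cauchy–Binet formula writes this determinant as a sum of $\binom l\rho\le\Lambda^\rho$ products of the form in (2), and one of them satisfies (2). ∎

No feasibility was used here. The next lemma shows that a fixed witness is rarely flat.

**Lemma 2:** *Fix a witness and positive numbers $\phi_i',\phi_i''$ for $i\in I$. The data for which the witness is $\delta$-flat are covered by $2^\rho$ sets, each of the form $\{b\in\Omega\}$ or $\{c\in\Omega\}$, with the following property. Let the coordinates of the vector concerned be fixed outside $I$. Let those in $I$ be independent with densities at most $\phi_i'$ (for $b$) or $\phi_i''$ (for $c$). Then the set has probability at most*

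$$\kappa=\prod_{i\in I}(16\,\phi_i'\phi_i''\,\delta\Lambda)^{1/4}.$$

*Proof.* Use the variables $\phi_i'b_i$ and $\phi_i''c_i$, whose densities are at most 1. The forms $\Delta_t^Tc$ and $\lambda_t^Tb$ then have coefficient vectors $P_t=(\Delta_{t,i}/\phi_i'')_{i\in I}$ and $Q_t=(\lambda_{t,i}/\phi_i')_{i\in I}$. Let $\alpha_t$ be the distance of $P_t$ from the span of $P_1,\ldots,P_{t-1}$, and define $\beta_t$ likewise from the $Q_t$. By (2),

$$\prod_t\alpha_t\beta_t\ge\prod_{i\in I}(\Lambda\phi_i'\phi_i'')^{-1}.$$

Put $\gamma_t=\sqrt{\delta/(\alpha_t\beta_t)}$. Flatness implies, for each $t$, that $|\Delta_t^Tc|\le\alpha_t\gamma_t$ or $|\lambda_t^Tb|\le\beta_t\gamma_t$. Hence for some $\mathcal T\subset\{1,\ldots,\rho\}$ the data lie in both of the sets

$$\{|\Delta_t^Tc|\le\alpha_t\gamma_t\ \ \forall t\in\mathcal T\},\qquad\{|\lambda_t^Tb|\le\beta_t\gamma_t\ \ \forall t\notin\mathcal T\}.$$

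The vectors $P_t$, $t\in\mathcal T$, span a volume of at least $\prod_{t\in\mathcal T}\alpha_t$. So one of their maximal minors has absolute value at least $2^{-\rho/2}\prod_{t\in\mathcal T}\alpha_t$. Integrating over the coordinates of that minor bounds the probability of the first set by $2^{\rho/2}\prod_{t\in\mathcal T}2\gamma_t$. In the same way the second set has probability at most $2^{\rho/2}\prod_{t\notin\mathcal T}2\gamma_t$.

The product of the two bounds is $\prod_t4\gamma_t\le\kappa^2$. For each $\mathcal T$ keep the set with the smaller bound. ∎

## 3 The Random Number of Nearly Optimal Vertices

This section concerns the Perturbation Model. Let $f_i$ and $g_i$ be the densities of $b_i$ and $c_i$, and let a bar denote the complement of an index set.

Let the columns of $Z$ form a basis of $\ker A^T$. Complementary minors of $A$ and $Z$ are proportional in absolute value, so we may scale $Z$ to have $|\det Z_{\bar D}|=|\det A_D|$ for all $n$-sets $D$. Given bases $B$ and $D$, substitute

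$$b=Ax+s\quad(s_B=0),\qquad c=Zw+y\quad(y_{\bar D}=0).\tag{3}$$

Then $s=s^B$ and $y=y^D$, and the Jacobian is $|\det A_B\det A_D|$. We write $p=Ax$, $q=Zw$ and

$$R=B\cap D,\qquad J=B\setminus D,\qquad K=D\setminus B.$$

After integration over $s\ge0$ and $y\ge0$, the indices outside $J\cup K$ contribute the factor

$$\Psi_R(x,w)=\prod_{i\in R}f_i(p_i)P(c_i\ge q_i)\prod_{i\notin R\cup J\cup K}P(b_i\ge p_i)\,g_i(q_i).$$

The following inequality removes all dependence on $A$.

**Lemma 3:** *Let $J,K$ be disjoint index sets of equal size, and let $u_i,\tilde u_i\in L^2(\mathbb R)$ be nonnegative. Then, summing over the $(n-|J|)$-sets $R$ disjoint from $J\cup K$,*

$$\sum_R|\det A_{R\cup J}\det A_{R\cup K}|\iint\Psi_R\prod_{i\in J\cup K}u_i(p_i)\tilde u_i(q_i)\,dx\,dw\ \le\prod_{i\in J\cup K}\|u_i\|_2\|\tilde u_i\|_2 .$$

*Proof.* We may assume that all norms are 1. By the Cauchy–Schwarz inequality the left side is at most $\sqrt{V_{JK}V_{KJ}}$, where

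$$V_{JK}=\sum_R(\det A_{R\cup J})^2\iint\Psi_R\prod_{i\in J}u_i(p_i)^2\prod_{i\in K}\tilde u_i(q_i)^2\,dx\,dw.$$

Modify (P) as follows. The constraints in $J$ become equations, and their $b_i$ receive the densities $u_i^2$. The constraints in $K$ are deleted, while their $c_i$ remain in the objective and receive the densities $\tilde u_i^2$.

By (3) with $B=D=R\cup J$, the term of $V_{JK}$ belonging to $R$ is the probability that $R\cup J$ is an optimal basis of the modified problem. By nondegeneracy there is almost surely at most one such basis. So $V_{JK}\le1$, and likewise $V_{KJ}\le1$. ∎

We need the count of vertices together with a side condition. Put $\mu=\varepsilon/k$.

**Lemma 4:** *For each basis $B$ and each set $K$ disjoint from $B$, let $F_{B,K}$ be a set of data. Assume that it has probability at most $\eta$ whenever the data outside $K$ are fixed and the pairs $(b_i,c_i)$, $i\in K$, are independent and uniform on axis-parallel rectangles of area at least $\mu$. Let $D$ denote the optimal basis. Then, for an absolute constant $C_0$,*

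$$E\,\#\{B:\ x_B\text{ is }\varepsilon\text{-optimal and }(b,c)\in F_{B,D\setminus B}\}\le\eta^{1/3}e^{C_0k}.$$

*Proof.* For a counted pair $(B,D)$, the variables in (3) satisfy $s,y\ge0$ and

$$\sum_{i\in K}s_iy_i=v^Tx_D-v^Tx_B\le\varepsilon.$$

The indicator of the last condition is at most $e^k\prod_{i\in K}e^{-s_iy_i/\mu}$.

For $a\in\mathbb Z$ and integers $l\ge1$, consider the rectangle $[0,\sigma]\times[0,\sigma']$ with $\sigma=2^a/\phi$ and $\sigma'=2l\mu/\sigma$. For scalars $s,y>0$ we have

$$e^{-sy/\mu}\le\sum_{a,l}e^{1-l}\,\mathbf 1[s\le\sigma,\ y\le\sigma'],$$

as the term with $\sigma/2<s\le\sigma$ and $l=\lceil sy/\mu\rceil$ shows.

For a density $f\le\phi$ put

$$f^{[\sigma]}(p)=\Big(\frac1\sigma\int_0^\sigma f(p+s)^{3/2}ds\Big)^{2/3}.$$

As a function of $p$, the bracket has integral at most $\phi^{1/2}$ and supremum at most $\phi^{1/2}\min\{\phi,1/\sigma\}$. Therefore

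$$\|f^{[\sigma]}\|_2\le\sqrt\phi\,\min\{1,(\phi\sigma)^{-1/6}\}.\tag{4}$$

Fix $x,w$, the $s_i,y_i$ outside $K$, and one rectangle for each $i\in K$. By Hölder's inequality, the integral of $\mathbf 1_{F_{B,K}}\prod_{i\in K}f_i(p_i+s_i)g_i(q_i+y_i)$ over these rectangles is at most

$$\eta^{1/3}\prod_{i\in K}\sigma_i\sigma_i'\,f_i^{[\sigma_i]}(p_i)\,g_i^{[\sigma_i']}(q_i).$$

The other slacks and multipliers integrate to $\Psi_R$. Each $i\in J$ contributes $f_i(p_i)g_i(q_i)$, and $\|f_i\|_2\|g_i\|_2\le\phi$. Apply Lemma 3 and (4), and then sum over the rectangles and over $J,K$. The expectation is at most

$$\eta^{1/3}e^k\sum_r\binom mr^2\Theta^r\le\eta^{1/3}e^{k+2m\sqrt\Theta},$$

where, with $\nu=\phi^2\mu$,

$$\Theta=\nu\sum_{l\ge1}2le^{1-l}\sum_{a\in\mathbb Z}\min\{1,2^{-a/6}\}\min\{1,(2^a/\nu)^{1/6}\}=O\big(\nu\ln(e+1/\nu)\big).$$

Finally put $\zeta=m/(\phi^2\varepsilon)$ and $\ell=\ln(e+\zeta)$. Then $1/\nu=\zeta^{2/3}\ell^{1/3}\le e+\zeta$ and $m^2\nu\ell=k^2$. Hence $m^2\Theta=O(k^2)$. ∎

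Taking all data for $F_{B,K}$ and $\eta=1$ gives the first result.

**Theorem 5:** *In the Perturbation Model, $E[N(\varepsilon)]\le e^{C_0k}$ for every $\varepsilon>0$.*

**Remark:** By Markov's inequality, the $j$-th best vertex is $\varepsilon$-optimal with probability at most $j^{-1/2}$ when $2C_0k\le\ln j$. Up to a logarithmic factor, its gap is thus typically at least of order $(\ln j)^3/(m\phi)^2$. The safety gap is the case $j=2$.

## 4 Results for the Average Complexity of All Simplex Variants

**Theorem 6:** *In the Perturbation Model, for every $\varepsilon>0$,*

$$E[S(\varepsilon)]\le(1+\phi^2\varepsilon)\exp\Big(O\big(\sqrt{\min\{k,h\}\ln m}\,\big)\Big).$$

*Proof.* Note that $h\ge\ln m$. If $k\le\ln m$, the claim follows from $S(\varepsilon)\le N(\varepsilon)$ and Theorem 5. So let $k>\ln m$.

Call a witness *relevant* if $x_B$ and $x_{B'}$ are $\varepsilon$-optimal and $I$ is either contained in the optimal basis $D$ or disjoint from it. Let $\delta^*$ be the least $\delta$ for which some relevant witness is $\delta$-flat, with $\delta^*=\infty$ if there is none.

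Among any $2\rho$ indices there are $\rho$ inside $D$ or $\rho$ outside $D$. So by Lemma 1b), any $\Lambda$ consecutive steps of a monotone path of $\varepsilon$-optimal vertices gain at least $\delta^*$. Consequently

$$S(\varepsilon)\le\Lambda\,(1+\varepsilon/\delta^*).\tag{5}$$

We claim that, for both choices $(H,M)=(h,\phi^2)$ and $(H,M)=(C_0k,\phi^2+1/\mu)$,

$$P(\delta^*\le\delta)\le2e^HY^{\rho/12}\qquad\text{whenever } Y:=\Lambda^{22}M\delta\le1.\tag{6}$$

With $\phi_i'=\phi_i''=\phi$, the bound in Lemma 2 satisfies $\Lambda^{5\rho}\kappa\le Y^{\rho/4}$. There are at most $e^h\Lambda^{4\rho}$ witnesses, each with $2^\rho$ covering sets. This proves (6) for the first choice. For the second choice we treat the two kinds of relevant witnesses separately.

*Case 1: $I\cap D=\emptyset$.* Fix $I$ and define two families of bases.

- $\mathcal B_1$ consists of the bases of the $\varepsilon$-optimal vertices when the constraints in $I$ are made equations. It does not depend on $c_I$.
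- $\mathcal B_2$ consists of the bases of the $\varepsilon$-optimal vertices when the constraints in $I$ are deleted. It does not depend on $b_I$.

Given $(b_I,c_I)$, both problems are instances of the Perturbation Model with $m-\rho$ constraints. Indeed, after elimination of the equations, a fixed addition to the objective can be absorbed by shifting the remaining $c_i$. So $E|\mathcal B_1|$ and $E|\mathcal B_2|$ are at most $e^{C_0k}$ by Theorem 5.

A relevant witness of this kind has $B\in\mathcal B_1$. It also has $B'\in\mathcal B_2$, because deleting $I$ does not change the optimum. For a covering set concerning $c$, Lemma 2 gives

$$P(B\in\mathcal B_1,\ c\in\Omega)\le\kappa\,P(B\in\mathcal B_1).$$

For one concerning $b$, it gives

$$P(B'\in\mathcal B_2,\ b\in\Omega)\le\kappa\,P(B'\in\mathcal B_2).$$

By Lemma 1a), the total probability is at most $m^\rho\cdot2e^{C_0k}\Lambda^{4\rho}2^\rho\kappa\le e^{C_0k}Y^{\rho/4}$.

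*Case 2: $I\subset D$.* Now $I\subset D\setminus B'$. Let $F_{B',K}$ be the set of data for which some witness with last basis $B'$ and $I\subset K$ is $\delta$-flat. For uniform distributions on rectangles of area at least $\mu$, Lemma 2 applies with $\phi_i'\phi_i''\le1/\mu$. So the assumption of Lemma 4 holds with

$$\eta=\Lambda^{4\rho}2^\rho(16\delta\Lambda/\mu)^{\rho/4}\le Y^{\rho/4}.$$

This case therefore has probability at most $e^{C_0k}Y^{\rho/12}$, and (6) is proved.

Put $1/\delta_0=2\Lambda^{22}Me^{12H/\rho}$. Since $\rho\ge24$, (6) gives $P(\delta^*\le\delta)\le(\delta/\delta_0)^2$ for $\delta\le\delta_0$. Hence $E[1/\delta^*]\le2/\delta_0$, and by (5)

$$E[S(\varepsilon)]\le\Lambda+4\varepsilon M\Lambda^{23}e^{12H/\rho}.$$

Choose $\rho=24\lceil\sqrt{H/\ln m}\,\rceil$. Then $\ln\Lambda$ and $H/\rho$ are both $O(\sqrt{H\ln m})$. Finally, $\varepsilon M$ equals $\phi^2\varepsilon$ for the first choice and $\phi^2\varepsilon+k$ for the second. ∎

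**Remark:** Some dependence on $\phi^2\varepsilon$ is necessary. A sufficiently enlarged Klee–Minty problem [12] keeps its exponential path under all perturbations of size 1.

In the RSM this dependence disappears. Since $b$ is not random there, the proof transfers randomness from the rows to the right-hand side of an auxiliary problem.

**Theorem 7:** *Let $a_1,\ldots,a_m,v$ follow the RSM, with $m>n\ge2$. Then*

$$E[S]\le\exp\big(O(\sqrt{h\ln m}\,)\big)\le\exp\big(O(\sqrt n\,\ln m)\big).$$

*Proof.* For $n=2$ the bound $S\le m$ suffices, so let $n\ge3$. Condition on the lengths of the rows and normalize. The $a_i$ are then uniform on the unit sphere, and the $b_i$ are fixed positive numbers. Only the direction $z=v/\|v\|$ matters, so we take $v$ standard Gaussian. Put

$$T=m^{10},\qquad\rho=24\lceil\sqrt{h/\ln m}\,\rceil,\qquad\delta=(\Lambda^7e^{2h/\rho})^{-12}.$$

Write $a_i=(\theta_i+t_iz)/\sqrt{1+t_i^2}$ with unit vectors $\theta_i\perp z$. The $t_i$ are independent of each other and of $(\theta,v)$, with densities at most $\sqrt n\,(1+t^2)^{-n/2}$. The density of $z^Ta_i$ is at most $\sqrt n$.

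Almost surely every $n$-set $B$ is a basis. Let $\omega_B$ be a unit vector supported on $B$ with $\sum_i\omega_{B,i}\theta_i=0$. The height $\tau_B=z^Tx_B$ satisfies

$$(\omega_B^Tt)\,\tau_B=\sum_i\omega_{B,i}\,b_i\sqrt{1+t_i^2}.\tag{7}$$

Some entry of $\omega_B$ has absolute value at least $n^{-1/2}$. Hence

$$P(|\omega_B^Tt|\le\gamma\mid\theta,v)\le2n\gamma\qquad\text{for all }\gamma>0.\tag{8}$$

*Step 1: Reduction to thin layers.* Put $\beta_B=\max_{i\in B}b_i$. Let $G$ be the event that the following four conditions hold for all $i$ and $B$:

$$|t_i|\le T,\qquad\|v\|\le T,\qquad|\omega_B^Tt|\ge T^{-n},\qquad|\tau_B|\ge\beta_BT^{-n}.$$

By union bounds, each condition fails with probability at most $m^{-n}$. For the last one we use that $\|x_B\|\ge\beta_B$ and that $z$ is independent of $x_B$.

On $G$, equation (7) gives $|\tau_B|\le\beta_BT^{2n}$. So all heights lie in the $2m$ intervals $\pm[b_iT^{-n},b_iT^{2n}]$. These are covered by at most $\Lambda/\delta$ fixed *layers* $\{\tau':|\tau'-\tau|\le\delta|\tau|\}$ with $\tau\ne0$.

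Fix a layer. Let $E_\tau$ be the event that $G$ holds and that some monotone path with $\Lambda$ steps has all its heights in this layer.

*Step 2: An auxiliary problem.* Let $t'$ be an independent copy of $t$. Put $r_i(u)=b_i\sqrt{1+u^2}-\tau u$ and

$$a_i'=\frac{\theta_i+t_i'z}{\sqrt{1+t_i'^2}},\qquad b_i'=\frac{r_i(t_i)}{\sqrt{1+t_i'^2}}.$$

Given $v$, the rows of $A'$ are independent and uniform on the sphere. So $A'$ is independent of $v$, and $t$ is independent of $(A',v)$. For $x_B'=(A_B')^{-1}b_B'$, equation (7) yields

$$(\omega_B^Tt')\,z^Tx_B'=\sum_i\omega_{B,i}r_i(t_i)=(\omega_B^Tt)(\tau_B-\tau).\tag{9}$$

Given original data in $E_\tau$, select one such path. With probability at least $1/2$ over $t'$, all $|t_i'|\le T$ and, by (8), $|\omega_B^Tt'|\ge1/(16n\Lambda)$ for all $\Lambda+1$ bases of the path. In that case (9) shows that each of its exchanges alters $v^Tx_B'$ by at most

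$$32n^{3/2}T^2\Lambda\,\delta|\tau|\le\delta':=\Lambda^2\delta|\tau|.$$

*Step 3: Densities.* We have $A'^TA'\preceq m\,\mathrm{Id}$. So, given $A'$, we may generate $v$ as $A'^Tc$, where $c$ is the sum of an $N(0,\mathrm{Id}/m)$ vector and an independent Gaussian remainder, both independent of $t$. Given the remainder, the $c_i$ are independent with densities at most $\phi''=\sqrt m$.

Call $i$ *regular* if the derivative $b_i\,z^Ta_i-\tau$ of $r_i$ at $t_i$ has absolute value at least $\sqrt\delta\,|\tau|$. An index can be irregular only if $|\tau|\le2b_i$, and then $z^Ta_i$ must lie in a fixed interval of length at most $4\sqrt\delta$. So the indices are irregular independently, each with probability at most $4\sqrt{n\delta}\le1/2$.

The convex function $r_i$ takes each value at most twice. Condition on $(A',c)$ with all $|t_i'|\le T$, and on the regularity of all indices in a set $I$. Then the $b_i'$ are independent, and for $i\in I$ their densities are at most

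$$\phi'=\frac{8T\sqrt n}{\sqrt\delta\,|\tau|}.$$

These bounds satisfy $16\phi'\phi''\delta'\Lambda\le\Lambda^4\sqrt\delta$.

*Step 4: Conclusion.* More than $\rho$ indices are irregular with probability at most $(4m\sqrt{n\delta})^\rho$. Otherwise, when Step 2 succeeds, Lemma 1b) provides a witness for $A'$ which is $\delta'$-flat for $(b',c)$ and whose set $I$ is regular.

Each covering set of Lemma 2 involves only one of $b'$ and $c$. So the dependence between these two vectors does no harm, and Step 3 gives

$$P(E_\tau)\le2\Big((4m\sqrt{n\delta})^\rho+e^h\Lambda^{4\rho}2^\rho(\Lambda^4\sqrt\delta)^{\rho/4}\Big)\le e^h\Lambda^{6\rho}\delta^{\rho/8}.$$

Since $\rho/8-1\ge\rho/12$, the sum over all layers is at most $e^h\Lambda^{7\rho}\delta^{\rho/12}=e^{-h}$.

The vertices of a monotone path within one layer are consecutive. So if $G$ holds and no $E_\tau$ occurs, then $S\le\Lambda^2/\delta$. In every case $S\le e^h\le m^n$. Hence

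$$E[S]\le\Lambda^2/\delta+5=\exp\big(O(\sqrt{h\ln m}\,)\big).\qquad∎$$

## 5 Lower Bounds in the Perturbation Model

The first example is a deformed product in the sense of [1]. Its long path is sensitive to noise in the objective. We therefore add variables which cancel the noise on one face.

**Theorem 8:** *For infinitely many $m$ there are an instance of the Perturbation Model with $m\le3n$ and an $\varepsilon$ with $\phi^2\varepsilon=O(m^5)$ such that, almost surely,*

$$S(\varepsilon)\ge\exp\big(\Omega(\sqrt{m\ln m}\,)\big).$$

*Proof.* Let $r\ge2$, $\gamma=1/(8r)$ and $R=4r^2$. Take variables $u_l,w_l$ for $l=1,\ldots,r$, put $u_0=0$, and impose

$$|u_l|,|w_l|\le R,\qquad ju_l-w_l-\gamma\,\mathbf 1[j\text{ odd}]\,u_{l-1}\le\tfrac12j(j-1)\quad(j=0,\ldots,r).$$

Let $Q$ be the polytope obtained by increasing each right-hand side by at most $1/16$.

For $(j_1,\ldots,j_r)\in\{0,\ldots,r-1\}^r$, make the constraints $j_l$ and $j_l+1$ tight on each level $l$. Subtracting them gives

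$$u_l=j_l+(-1)^{j_l}\gamma u_{l-1}+e_{l,j_l},\qquad|e_{l,j}|\le1/16.$$

By induction $|u_l-j_l|\le3/16$ and $|w_l|<R$. For fixed $u_{l-1}$, the lines of level $l$ have increasing slopes, and consecutive lines meet in increasing order. So all other constraints are strict, and we obtain $r^r$ nondegenerate vertices.

Order these vertices recursively. For $j_l=0,\ldots,r-1$, run through the list for the lower levels forwards if $j_l$ is even and backwards if $j_l$ is odd. Consecutive vertices are then adjacent. By induction, $u_l$ increases by at least $\gamma^{l-1}/2$ at each step of its list. In particular $u_r$ increases by at least $\gamma^{r-1}/2$ at each of the $r^r-1$ steps.

For each of the $2r$ variables $\chi$ of $Q$ and for $s=0,\ldots,T-1$, add a variable $t_{\chi,s}$ with

$$(3/4)^s\chi\le t_{\chi,s}\le3R-(3/4)^s\chi.$$

Choose $\bar c$ so that $A^T\bar c$ represents the objective $u_r+\sum t_{\chi,s}$. Add independent noise, uniform on $[0,1/(16mr)]$, to $\bar c$ and to all right-hand sides. Each objective coefficient changes by at most $1/16$.

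Making one of the two constraints of each $t_{\chi,s}$ tight selects a face which is an affine copy of $Q$. On this face the objective is a constant plus $u_r+\sum_\chi e_\chi\chi$, where

$$e_\chi=e_\chi^0+\sum_s\pm v_{\chi,s}(3/4)^s,\qquad|e_\chi^0|\le0.1,\qquad0.9\le v_{\chi,s}\le1.1.$$

The signs are at our disposal. Choose each one opposite to the preceding partial sum. Since $\max\{1.5-0.9,\,1.1\}\le1.5\cdot\frac34$, induction gives $|e_\chi|\le1.5(3/4)^T$.

For a suitable $T=\Theta(r\ln r)$ with $T\ge r$, the error term varies on $Q$ by less than $\gamma^{r-1}/2$. The path is then monotone on the selected face.

We have $m=\Theta(r^2\ln r)$, $m\le3n$ and $\phi=16mr$. Every feasible point is $\varepsilon$-optimal for some fixed $\varepsilon=O(mr^2)$. As $r\ln r=\Theta(\sqrt{m\ln m})$, the claim follows. ∎

The second example shows that both the cube root and the logarithm in $k$ are needed in Theorem 5.

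**Theorem 9:** *For all large $d$ and all $r\ge1$ there are an instance of the Perturbation Model with $n=rd$, $m=\Theta(n)$, $\phi=1$, and an $\varepsilon=\Theta(r/(d^2\ln d))$, such that $k=\Theta(r)$ and $E[N(\varepsilon)]\ge2^r$.*

*Proof.* The value of $k$ follows from the other parameters. Taking a product of $r$ independent copies reduces the claim to $r=1$, so let $n=d$.

Consider first a problem with $m_0=C_1n$ standard Gaussian rows, $b_i$ uniform on $[1,2]$, and an independent $v\sim N(0,\Sigma^2\mathrm{Id})$, where $\Sigma=3\sqrt{m_0}$. Let $N_1$ count the $\varepsilon$-optimal neighbours of the optimal vertex. We show that for $\varepsilon\le1/n$

$$E[N_1]=\Omega\big(n^2\varepsilon\ln(1/(n\varepsilon))\big).\tag{10}$$

For a large constant $C_1$, standard Gaussian estimates give, with probability $1-o(1)$,

$$\|A\|<\Sigma,\qquad\|v\|\le\Sigma^2,\qquad\max_ia_i^T\theta\ge1/4\ \text{ for all unit vectors }\theta.$$

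For the last estimate, apply a net argument to $m_0^{-1}\sum_i\max\{a_i^T\theta,0\}$. The optimal vertex $x$ then exists, with $\|x\|\le8$, $\sum y_i\le v^Tx\le8\Sigma^2$ and $\sum(a_i^Tv)^2\le\Sigma^6$.

Call a pair $(B,i)$ with $i\in B$ *good* if $B$ is optimal and

$$\|A_B\|\le\Sigma,\quad\|x\|\le8,\quad\|v\|\le\Sigma^2,\quad y_i\le C_2,\quad|a_i^Tv|\le C_2\Sigma^2.$$

For a large constant $C_2$, the expected number of good pairs is at least $n/2$.

*The slope of the edge.* In the variables $(A,b_{\bar B},x,y_B)$, the joint density acquires the factor $(\det A_B)^2$. Let $\xi=\alpha x+\theta$ span $\ker A_{B\setminus\{i\}}$, where $\theta\perp x$ is a unit vector. For a good pair, $|\alpha|\le\Sigma/\sqrt{n-1}=O(1)$.

Fix everything except the component $\zeta=a_i^T\theta$, which affects neither $b$ nor the optimality of $B$. Its conditional density is proportional to $(\zeta+\alpha b_i)^2$ times a Gaussian density. If some value of $\zeta$ makes the pair good, this Gaussian has bounded mean and variance in $[1/2,1]$.

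So for a large constant $C_3$, the conditional probability of a good pair with $|a_i^T\xi|=|\zeta+\alpha b_i|>C_3$ is at most $1/4$. Add $|a_i^T\xi|\le C_3$ to the definition of a good pair. Their expected number is still at least $n/4$.

*The multiplier.* Now fix everything except $y_i$. Its density on $[0,\infty)$ has logarithmic derivative $-a_i^Tv/\Sigma^2$. If some value of $y_i$ makes the pair good, this derivative is bounded on $[0,C_2]$. On $[0,1]$ the density is then at least a constant times the conditional probability that the pair is good.

*The length of the edge.* Condition on $(A_B,b_B,v)$ and on the optimality of $B$. Assume only the conditions $\|A_B\|\le\Sigma$, $\|x\|\le8$ and $|a_i^T\xi|\le C_3$, which do not involve $y_i$. Note that $\|x\|\ge\sqrt n/\Sigma$, and orient $\xi$ so that $a_i^T\xi<0$.

The other constraints are independent, each conditioned on $a_j^Tx\le b_j$, and $a_j^T\theta$ is a standard Gaussian independent of the slack. So for $t\le1$ each of them has slack at most $t$ and $a_j^T\xi\ge1$ with probability $\Omega(t)$. In that event the edge ends no later than at $x+t\xi$, having lost at most $C_3ty_i$. The neighbour is therefore $\varepsilon$-optimal with probability $\Omega(\min\{1,n\varepsilon/y_i\})$. Integrating over $y_i\in[0,1]$ and summing over the pairs gives (10).

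Choose $\varepsilon=\Theta(1/(n^2\ln n))$ with $E[N_1]\ge4$. Since $N_1\le n$ and $P(\|A\|\ge\Sigma)\le e^{-m_0/2}$, some fixed $A$ with $\|A\|<\Sigma$ has $E[N_1\mid A]\ge3$.

Append the $n$ rows of $(\Sigma^2\mathrm{Id}-A^TA)^{1/2}$, with right-hand sides uniform on $[W,W+1]$. For the enlarged matrix, a standard Gaussian $c$ produces exactly the law of $v$. For fixed data and large $W$, the new constraints affect neither the optimum nor its neighbours. By Fatou's lemma, $E[N(\varepsilon)]\ge2$ for large $W$. ∎

**Remark:** Theorem 8 concerns the longest monotone path and gives no lower bound for a particular rule such as Dantzig's. We have not proved that Theorem 6 is sharp for small $\varepsilon$, or that Theorem 7 is sharp.
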